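\documentclass[]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A short proof of posterior consistency for\\ location-scale-shape mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Strong consistency of Dirichlet process mixtures is usually proved by truncating the kernel parameters and bounding the metric entropy of what remains. Canale and Scarpa followed this route for location-scale-shape mixtures of skew-normal kernels. We give an elementary proof of their theorem in which no kernel parameter is truncated and no distance between two kernels is estimated. The Kullback-Leibler property comes from Fatou's lemma. Strong consistency then comes from a single histogram test, which uses only the unimodality of the kernel. The proof covers every base measure with full support, and every true density with finite entropy and finite second moment.
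\end{abstract}

\noindent\textbf{Keywords:} bounded variation; Dirichlet process; Kullback-Leibler support; skew-normal distribution; strong consistency

\section{Introduction}

A Dirichlet process mixture \citep{ferguson,lo} represents an unknown density on $\R$ as
\begin{equation}
f(y)=\sum_{h=1}^\infty \pi_h K(y;\theta_h),
\label{eq:mix}
\end{equation}
with stick-breaking weights $\pi_h$ and parameters $\theta_h$ drawn independently from a base measure. \citet{cs} take $K$ to be the skew-normal density of \citet{azzalini}, so that one component can describe an asymmetric cluster. Their main result, Theorem~2 of that paper, states that the posterior concentrates almost surely on every $L_1$ neighborhood of the true density $f_0$.

Their proof, the only one we know for this model, has two parts. The first adapts \citet{tokdar} and \citet{wu} to show that the prior charges every Kullback-Leibler (KL) neighborhood of $f_0$. It bounds an approximating mixture from below, separately in the center and in the tails, and then refers to earlier work for part of the passage to nearby mixing measures. The second part applies the sieve theorem of \citet{ggr}. Following \citet{pati}, it truncates the series \eqref{eq:mix} and the kernel parameters, and builds a net from separate estimates for the location, the scale, the shape and the weights. Both parts rely on identities for Owen's $T$ function.

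Later work has weakened the assumptions for Gaussian kernels. \citet{cdb} allow base measures with polynomial tails by combining entropy bounds with a summability condition. \citet{bw} remove several prior tail conditions for location mixtures, by controlling the posterior of the one scale that all components share. On the approximation side, \citet{nguyen} shows that a continuous positive density with finite entropy and finite second moment is a KL limit of finite Gaussian mixtures. That proof protects the tails by adding a Gaussian component of small weight, a familiar device that we also use.

In this paper both parts are replaced by shorter arguments. For the first, one application of Fatou's lemma shows that the mixing measures of a KL neighborhood form a nonempty set, and another shows that this set is open. For the second, we observe that the $L_1$ distance is determined by the amount by which $f$ falls short of $f_0$. If $f_0\le M$, this shortfall does not change when every term of \eqref{eq:mix} is cut off at height $M$. A unimodal term cut off in this way has total variation at most $2M$, however narrow, distant or skewed it is. The shortfall of a mixture of $m$ terms can therefore be seen on a fixed grid of $O(m)$ cells.

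Several ideas in the second part have a history. The passage from tests to posterior concentration is due to \citet{schwartz} and \citet{barron88}, and tests on partitions with $O(n)$ cells to \citet{barron88,barron89}. As in \citet{pati}, we discard the end of the stick-breaking series. \citet{chan} use histogram approximations to learn mixtures of unimodal distributions on a finite set. The link between inconsistency and oscillating densities is studied by \citet{wlp} and \citet{bfw}. What we add is the cut-off argument, which makes Barron's test available with no restriction on the kernel parameters.

Section~2 describes the model and the few facts about it that are needed. Section~3 states the results and proves consistency, and Section~4 comments on the scope of the method. The support theorem and the grid lemma are proved in the Appendix.

\section{Models}

\subsection{The skew-normal distribution}

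Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $\theta=(\xi,\omega,\lambda)$ in $\Theta=\R\times(0,\infty)\times\R$, the skew-normal density is
\[
f_{SN}(x;\theta)=\frac{2}{\omega}\,\phi(z)\,\Phi(\lambda z),\qquad z=\frac{x-\xi}{\omega}.
\]
It is continuous in $(x,\theta)$, and it is the $N(\xi,\omega^2)$ density when $\lambda=0$. We need two more properties.

First, for each compact set $H\subset\Theta$ there is a constant $C$ such that
\begin{equation}
f_{SN}(x;\theta)\ge e^{-C(1+x^2)}\qquad (x\in\R,\ \theta\in H).
\label{eq:lower}
\end{equation}
Indeed, $\Phi(u)\ge\int_{u-1}^u\phi\ge\phi(|u|+1)$, and on $H$ the scale is bounded while $|z|$ and $|\lambda z|$ are at most a constant times $1+|x|$.

Second, $f_{SN}(\cdot\,;\theta)$ is \emph{unimodal}, meaning that it is nondecreasing up to some point and nonincreasing from that point on. This holds because it is a product of log-concave functions and vanishes at $\pm\infty$.

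\subsection{Mixtures of skew-normals}
\label{sec:prior}

For a probability measure $P$ on $\Theta$ put $f_P(x)=\int f_{SN}(x;\theta)\d P(\theta)$. The prior $\Pi$ is the law of $f_P$ when
\begin{equation}
P=\sum_{h=1}^\infty\pi_h\delta_{\theta_h},\qquad
\pi_h=V_h\prod_{l<h}(1-V_l),\qquad
V_h\mid\alpha\stackrel{iid}{\sim}\mathrm{Be}(1,\alpha),\qquad
\theta_h\stackrel{iid}{\sim}P_0,
\label{eq:prior}
\end{equation}
with the $\theta_h$ independent of $\alpha$ and of the $V_h$. The precision $\alpha>0$ may be random, provided that $\E e^{c\alpha}<\infty$ for some $c>0$. This includes both choices in \citet{cs}, a fixed value and a gamma hyperprior. Their base measure is
\begin{equation}
P_0=N(\xi;\xi_0,\kappa\omega^2)\times\mathrm{Ga}(\omega^{-2};a,b)\times N(\lambda;0,\psi_0),
\label{eq:base}
\end{equation}
whose support is all of $\Theta$.

Given $\alpha$, the measure $P$ is a Dirichlet process with parameter $\alpha P_0$ \citep{sethuraman}. The weak support of this process consists of all probability measures whose support lies in that of $P_0$ \citep[Chapter~4]{gv}. Hence, if $P_0$ has support $\Theta$, every nonempty weakly open set of mixing measures has positive probability, given $\alpha$ and therefore also unconditionally.

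We also need a bound on the remainder $r_m=\sum_{h>m}\pi_h=\prod_{h\le m}(1-V_h)$. Fix $\delta\in(0,1)$ and define $t$ by $\delta^{-t}=2^{m/2}$, so that $t$ is a positive multiple of $m$. If $\alpha\le t$, then $\E(r_m^t\mid\alpha)=\{\alpha/(\alpha+t)\}^m\le2^{-m}$. Markov's inequality gives
\begin{equation}
\Pr(r_m>\delta)\le\Pr(\alpha>t)+\delta^{-t}2^{-m}\le e^{-ct}\,\E e^{c\alpha}+2^{-m/2},
\label{eq:stick}
\end{equation}
which is exponentially small in $m$.

\section{Large support and posterior consistency}

We write $F$ and $F_0$ for the distributions with densities $f$ and $f_0$, and $\KL(f_0,f)=\int\log(f_0/f)\d F_0$. The density $f_0$ is in the KL support of a prior if $\{f:\KL(f_0,f)<\epsilon\}$ has positive prior probability for every $\epsilon>0$.

\citet{cs} assume that $(i)$ $f_0$ is positive and bounded, $(ii)$ $\int f_0\log f_0$ is finite, $(iii)$ $\int\log\{f_0(x)/\inf_{|u-x|<\rho}f_0(u)\}\d F_0(x)<\infty$ for some $\rho>0$, and $(iv)$ $f_0$ has a finite absolute moment of some order greater than two. We use only
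\begin{equation}
\int f_0(x)\log^+ f_0(x)\d x<\infty,\qquad \int x^2f_0(x)\d x<\infty,
\label{eq:cond}
\end{equation}
which follow from $(i)$ and $(iv)$. The next result therefore contains their Theorem~1.

\begin{theorem}
\label{theo:support}
Let $f_0$ satisfy \eqref{eq:cond}. Let $P$ have any prior whose weak support contains the compactly supported probability measures on $\Theta$. Then $f_0$ is in the KL support of the law of $f_P$.
\end{theorem}

For a general prior, KL support does not imply strong consistency \citep{bsw}. The following lemma supplies what is missing, and takes the place of the entropy calculation. For $R>0$, cut $[-R,R)$ into $N$ half-open cells of equal length, and let $\mathcal A_{R,N}$ be the family of the $2^N$ unions of cells.

\begin{lemma}
\label{lem:grid}
For every density $f_0$ and every $\delta>0$ there are constants $R,D>0$ with the following property. If $f=\sum_h\pi_hk_h$ is a mixture of unimodal densities $k_h$, and $m\ge1$ and $N\ge Dm$ are integers, then some $A\in\mathcal A_{R,N}$ satisfies
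\[
F_0(A)-F(A)\ \ge\ \tfrac12\|f-f_0\|_1-\sum_{h>m}\pi_h-2\delta .
\]
\end{lemma}

We can now prove the main result. Its last assertion contains Theorem~2 of \citet{cs}.

\begin{theorem}
\label{theo:main}
Let $y_1,y_2,\dots$ be independent with density $f_0$, and let $\Pi$ be the prior \eqref{eq:prior} with an arbitrary base measure $P_0$. If $f_0$ is in the KL support of $\Pi$, then for every $\epsilon>0$
\[
\Pi\big(\{f:\|f-f_0\|_1<\epsilon\}\mid y_1,\dots,y_n\big)\to1\qquad\text{almost surely.}
\]
In particular, this holds whenever $f_0$ satisfies \eqref{eq:cond} and $P_0$ has support $\Theta$, as in \eqref{eq:base}.
\end{theorem}

\begin{proof}
The last assertion follows from the first by Theorem~\ref{theo:support} and Section~\ref{sec:prior}. To prove the first, we may assume $\epsilon\le1$. Put $B=\{f:\|f-f_0\|_1\ge\epsilon\}$ and $\delta=\epsilon/10$, and take $R$ and $D$ from Lemma~\ref{lem:grid}. Let $N=\lfloor n\delta^2\rfloor$ and $m=\lfloor N/D\rfloor$, with $n$ large enough that $m\ge1$. Writing $\hat F_n$ for the empirical distribution, consider the event
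\[
T_n=\big\{\hat F_n(A)>F_0(A)-\delta\ \text{ for all }A\in\mathcal A_{R,N}\big\}.
\]

By the inequality of \citet{hoeffding}, a sample proportion deviates from its mean by $\delta$ or more in a given direction with probability at most $e^{-2n\delta^2}$. Thus $F_0^n(T_n^c)\le2^Ne^{-2n\delta^2}\le e^{-n\delta^2}$. By the Borel-Cantelli lemma, almost surely $T_n$ occurs for all large $n$.

Suppose now that a draw from \eqref{eq:prior} has $f\in B$ and $r_m\le\delta$. Lemma~\ref{lem:grid} gives a set $A\in\mathcal A_{R,N}$ with $F_0(A)-F(A)\ge5\delta-\delta-2\delta=2\delta$. On $T_n$ we then have $\hat F_n(A)>F(A)+\delta$, so $F^n(T_n)\le e^{-2n\delta^2}$.

The rest is the argument of Schwartz and Barron. With $L_n(f)=\prod_{i\le n}f(y_i)/f_0(y_i)$, the posterior probability of $B$ is $\int_BL_n\d\Pi\big/\int L_n\d\Pi$. By Fubini's theorem,
\[
\E_{f_0}\Big(1_{T_n}\int_BL_n\d\Pi\Big)\le\int_BF^n(T_n)\d\Pi(f)\le e^{-2n\delta^2}+\Pr(r_m>\delta).
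\]
Since $m$ grows linearly in $n$, \eqref{eq:stick} shows that the right side is at most $e^{-2\beta n}$ for some $\beta>0$ and all large $n$. Markov's inequality and the Borel-Cantelli lemma now give, almost surely,
\begin{equation}
e^{\beta n}\int_BL_n\d\Pi\le1\qquad\text{for all large }n.
\label{eq:num}
\end{equation}
For each $f$ with $\KL(f_0,f)<\beta$, the strong law of large numbers gives $e^{\beta n}L_n(f)\to\infty$ almost surely. These densities have positive prior probability, so Fubini's theorem and Fatou's lemma give, almost surely,
\begin{equation}
e^{\beta n}\int L_n\d\Pi\to\infty.
\label{eq:den}
\end{equation}
Dividing \eqref{eq:num} by \eqref{eq:den} completes the proof.
\end{proof}

\section{Discussion}

Leaving the kernel parameters unrestricted removes the entropy bound, and it also removes the need to estimate the tails of $P_0$. The second point matters for \eqref{eq:base}. Under that measure $\xi$ has a shifted and scaled Student $t$ distribution with $2a$ degrees of freedom, so it exceeds a multiple of $\sqrt n$ with probability of order $n^{-a}$. The sieve of \citet{cs} truncates the locations at $O(\sqrt n)$, whereas the theorem of \citet{ggr} asks for an exponentially small complement. That route therefore needs a further argument at this step, and the present one does not.

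The first assertion of Theorem~\ref{theo:main} uses no property of the skew-normal other than unimodality. KL support thus implies strong consistency for Dirichlet process mixtures of any jointly measurable family of unimodal densities on $\R$, including Gaussian, Laplace and Student $t$ location-scale kernels. The bound on total variation is one-dimensional, and we make no claim about multivariate kernels or about rates of contraction.

\section*{Appendix}

The proof of Theorem~\ref{theo:support} uses the following form of Fatou's lemma twice.

\begin{lemma}
\label{lem:fatou}
Let $f_0$ satisfy \eqref{eq:cond} and let $0<s\le1$. Let $g,g_1,g_2,\dots$ be densities such that $\liminf_jg_j\ge sg$ almost everywhere and $g_j(x)\ge e^{-C(1+x^2)}$, with $C$ independent of $j$ and $x$. Then
\[
\limsup_j\KL(f_0,g_j)\le\KL(f_0,g)-\log s.
\]
\end{lemma}

\begin{proof}
The functions $\log(f_0/g_j)$ are bounded above by $\log^+f_0+C(1+x^2)$, which is $F_0$-integrable. Their upper limit is at most $\log(f_0/g)-\log s$, $F_0$-almost everywhere. Fatou's lemma for upper limits gives the claim.
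\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:support}]
Fix $\epsilon>0$ and let $U=\{P:\KL(f_0,f_P)<\epsilon\}$.

\emph{The set $U$ is not empty.} Let $\phi_\omega$ be the $N(0,\omega^2)$ density. The convolutions $f_0*\phi_\omega$ converge to $f_0$ in $L_1$ as $\omega\to0$, and hence almost everywhere along some sequence $\omega_j$. Fix $s\in(e^{-\epsilon},1)$ and put
\[
g_j=s\,f_0*\phi_{\omega_j}+(1-s)\,\phi .
\]
This is the mixture $f_P$ with $P=s\,F_0\otimes\delta_{\omega_j}\otimes\delta_0+(1-s)\,\delta_{(0,1,0)}$. Since $g_j\ge(1-s)\phi$, Lemma~\ref{lem:fatou} applies with $g=f_0$ and gives $\limsup_j\KL(f_0,g_j)\le-\log s<\epsilon$.

\emph{The set $U$ is weakly open.} The weak topology is metrizable, so it is enough to consider a sequence $P_j\to P\in U$. The kernel is nonnegative and continuous in $\theta$, so the portmanteau theorem gives $\liminf_jf_{P_j}(x)\ge f_P(x)$ for every $x$. Choose an open set $G$ with compact closure in $\Theta$ and $P(G)>1/2$. By the same theorem $P_j(G)>1/2$ for large $j$, and then \eqref{eq:lower} gives $f_{P_j}(x)\ge\frac12e^{-C(1+x^2)}\ge e^{-(C+1)(1+x^2)}$. Lemma~\ref{lem:fatou}, with $g=f_P$ and $s=1$, shows that $P_j\in U$ for large $j$.

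Finally, any $P\in U$ is the weak limit of its normalized restrictions to compact sets increasing to $\Theta$. So $U$ is an open neighborhood of a compactly supported measure, and it has positive prior probability.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
For a function $u$, write $u_+=\max(u,0)$ and let $W(u)$ be its total variation on $\R$. Choose a step function $g\ge0$ with finitely many steps and $\|f_0-g\|_1\le\delta$. Choose $R,M>0$ so that $g\le M$ and $g$ vanishes outside $[-R,R)$, and set $D=2R\{W(g)+2M\}/\delta$.

Let $f_m=\sum_{h\le m}\pi_hk_h$ and consider the shortfall
\begin{equation}
v=(g-f_m)_+=\Big(g-\sum_{h\le m}\min(\pi_hk_h,M)\Big)_+ .
\label{eq:cut}
\end{equation}
The two expressions agree at points where no term $\pi_hk_h$ with $h\le m$ exceeds $M$, and both vanish at all other points. Each function $\min(\pi_hk_h,M)$ is unimodal with values in $[0,M]$, so its variation is at most $2M$. Variation is subadditive and is not increased by taking the positive part. Therefore $W(v)\le W(g)+2Mm$.

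Let $A$ be the union of the cells on which $v$ is everywhere positive. Every other cell contains a zero of $v$, so on such a cell $v$ is bounded by its variation over that cell. These variations sum to at most $W(v)$, and $v$ vanishes outside $[-R,R)$. Hence
\begin{equation}
\int_{A^c}v\le\frac{2R}{N}\,\{W(g)+2Mm\}\le\frac{Dm}{N}\,\delta\le\delta .
\label{eq:a}
\end{equation}
Since $f\ge f_m$, we have $(f_0-f)_+\le(f_0-g)_++v$, and so
\begin{equation}
\tfrac12\|f-f_0\|_1=\int(f_0-f)_+\le\int(f_0-g)_++\int_Av+\int_{A^c}v .
\label{eq:b}
\end{equation}
On $A$ we have $v=g-f_m=(g-f_0)+(f_0-f)+(f-f_m)$, and so
\begin{equation}
\int_Av\le\int(g-f_0)_++F_0(A)-F(A)+\sum_{h>m}\pi_h .
\label{eq:c}
\end{equation}
Substituting \eqref{eq:a} and \eqref{eq:c} in \eqref{eq:b}, and using $\int(f_0-g)_++\int(g-f_0)_+=\|f_0-g\|_1\le\delta$, gives the result.
\end{proof}

\end{document}
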